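# The Evaluation Complexity of Second and Higher Order Optimization in Hilbert Space Using Galerkin Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Hilbert space optimization the gradient is often available only as a Galerkin projection, whose relative error can be arbitrarily large. Carter showed that a trust region method still drives a subsequence of such approximations to zero. We ask how fast any method can make them small when it also receives function values and exact derivatives of orders $2,\dots,p$.

We determine the answer up to constant factors, for every $p\ge2$, for functions that are bounded below on an infinite dimensional space and have a Lipschitz $p$th derivative. Given one exact gradient at the starting point, reaching an approximation of norm $\varepsilon$ takes order $\varepsilon^{-(2p+2)/(2p-1)}$ evaluations deterministically and order $\varepsilon^{-(p+1)/p}$ with randomization. For $p=2$, no deterministic method improves on the order $\varepsilon^{-2}$ of steepest descent, yet one random number per iteration restores the rate $\varepsilon^{-3/2}$ of exact gradients. We also find the sharp cost of an inaccurate first gradient. Finally, for relative errors of size $\xi\in[1/2,1)$ and a first gradient uncertain by at least $10\varepsilon$, we find both complexities of reaching a true gradient of norm $\varepsilon$, uniformly as $\xi\to1$.

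## 1 Introduction

In a variational problem, forming the gradient means computing the Riesz representative of a residual. Usually one can afford only its projection onto a trial space, and that space may change at each evaluation. Carter [6] gave a trust region theory that covers this situation. Writing $g$ for the approximation and $e=g-\nabla f(x)$ for its error, he considered the conditions

$$\langle e,g\rangle\le\xi\|g\|^2 \tag{1}$$

and

$$\|e\|\le\xi\|g\|, \tag{2}$$

with $\xi<1$. Every orthogonal projection of the gradient satisfies (1) with $\xi=0$, however little of the gradient it captures. For $\xi$ below a limit set by the algorithm's parameters, he proved $\liminf\|g_k\|=0$ under (1) and $\nabla f(x_k)\to0$ under (2).

His model contains second derivatives, but his results do not say what they are worth. With exact gradients this is now well understood. Derivatives up to order $p$ give a gradient of norm $\varepsilon$ in $O(\varepsilon^{-(p+1)/p})$ evaluations [11, 4], and neither deterministic nor randomized methods can do better [5]. Inexact versions of these methods [3, 7, 14] keep the rate by computing the gradient more accurately when the step or the tolerance requires it. Li and Wright [10] allow a fixed relative error and obtain order $\varepsilon^{-2}$. Vasin and Gasnikov [13] prove lower bounds under relative error for first order methods on convex problems.

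We determine the complexity when the algorithm has no control over gradient accuracy beyond (1) or (2). The target is $\|g\|\le\varepsilon$ under (1), and $\|\nabla f\|\le\varepsilon$ under (2). Let $M$ be the Lipschitz constant of the $p$th derivative, let $D$ bound $f(x_0)-\inf f$, and let $G$ bound the error in an initial gradient estimate. Set

$$\gamma=0,\ \ \tau=(1-\xi)\varepsilon\ \text{ under (1)},\qquad \gamma=\sqrt{1-\xi^2},\ \ \tau=\gamma\varepsilon\ \text{ under (2)},$$

and

$$R=\frac{DM^{1/p}}{\tau^{(p+1)/p}},\qquad K=\min\{\gamma^{-1/p},R^{1/(2p-1)}\},\qquad \Lambda=\frac1{\gamma^2}\log\Big(1+\frac{\gamma^2G^2}{\tau^2}\Big).$$

When $\gamma=0$ we read $K=R^{1/(2p-1)}$ and $\Lambda=G^2/\tau^2$. For $R\ge1$, we prove that the optimal deterministic and randomized numbers of evaluations satisfy

$$N_{\rm det}\asymp KR+\Lambda,\qquad N_{\rm rand}\asymp R+\Lambda, \tag{3}$$

with constants depending only on $p$. The lower bounds are for infinite dimensional spaces, and under (2) they require $\xi\ge1/2$ and $G\ge10\varepsilon$. For $p=2$, $D=M=1$ and $\varepsilon\le1$, the orders are as follows.

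| Condition | Deterministic | Randomized |
|---|---|---|
| (1), $\xi$ fixed, $G=0$ | $\varepsilon^{-2}$ | $\varepsilon^{-3/2}$ |
| (2), $\xi\ge1/2$, $G\ge10\varepsilon$ | $\gamma^{-2}\varepsilon^{-3/2}+\gamma^{-2}\log(G/\varepsilon)$ | $\gamma^{-3/2}\varepsilon^{-3/2}+\gamma^{-2}\log(G/\varepsilon)$ |

Under (1), a randomized method therefore pays once for its initial error and otherwise attains the exact gradient rate. A deterministic method cannot do this.

**Synopsis.** Section 2 defines the evaluation model and a trust region algorithm. Section 3 proves the upper bounds in (3), and Section 4 proves the lower bounds. Section 5 gives some extensions, and Section 6 is a summary.

## 2 Preliminaries

Let $H$ be a real Hilbert space and let $p\ge2$ be an integer. We assume

**A.1** $f:H\to\mathbb R$ is $p$ times Fréchet differentiable, and $\nabla^pf$ is $M$-Lipschitz in the operator norm,

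**A.2** $f(x_0)-\inf f\le D$, and

**A.3** a vector $v_0$ is given with $\|\nabla f(x_0)-v_0\|\le G$.

The parameters are known, and $R\ge1$ throughout. An *evaluation* at $x$ returns a function value, the derivatives $\nabla^2f(x),\dots,\nabla^pf(x)$, and a vector $g$ satisfying the chosen condition, (1) or (2). The choice of $g$ may depend on all earlier evaluations.

We define $N_{\rm det}$ as the least $N$ such that some deterministic algorithm always meets the target at one of its first $N$ evaluations. We define $N_{\rm rand}$ in the same way, requiring probability at least $2/3$ for each fixed $f$ and each admissible rule for choosing $g$.

Put $u=g/\|g\|$, with $u=0$ if $g=0$. Condition (1) gives $\langle\nabla f,u\rangle\ge(1-\xi)\|g\|$. Condition (2) gives $2\langle\nabla f,g\rangle\ge\|\nabla f\|^2+\gamma^2\|g\|^2$. In both cases, therefore,

$$|\langle\nabla f(x),u\rangle|\ge\gamma\|\nabla f(x)\|, \tag{4}$$

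and the target is met whenever $|\langle\nabla f(x),u\rangle|\le\tau$.

Let $\eta=\tau/20$, fix the trust radius $\Delta=(\eta/M)^{1/p}$, and write

$$P_x(s)=\sum_{j=2}^p\frac1{j!}\nabla^jf(x)[s]^j.$$

For $\|s\|\le\Delta$, Taylor's theorem gives

$$\begin{aligned}|f(x+s)-f(x)-\langle\nabla f(x),s\rangle-P_x(s)|&\le\eta\Delta/6,\\ \|\nabla f(x+s)-\nabla f(x)-\nabla P_x(s)\|&\le\eta(\|s\|/\Delta)^p,\\ \|\nabla^2f(x+s)-\nabla^2P_x(s)\|&\le\eta/\Delta.\end{aligned} \tag{5}$$

The algorithm maintains its own gradient estimate $v_k$, with error $d_k=\nabla f(x_k)-v_k$. Its model is $\psi_k(s)=\langle v_k,s\rangle+P_{x_k}(s)$. As in [6], we use the predicted reduction $\mathrm{pred}_k(s)=-\psi_k(s)$, the actual reduction $\mathrm{ared}_k(s)=f(x_k)-f(x_k+s)$, and a computed reduction $\mathrm{cred}_k(s)$. We require only

$$|\mathrm{cred}_k(s)-\mathrm{ared}_k(s)|\le\eta\Delta/2.$$

By (5), the discrepancy $r_k(s)=(\mathrm{pred}_k(s)-\mathrm{cred}_k(s))/\Delta$ measures one component of $d_k$:

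$$|r_k(s)-\langle d_k,s/\Delta\rangle|\le\eta\qquad(\|s\|\le\Delta). \tag{6}$$

After a step $s$ from $x_k$, the estimate is carried forward by one of two rules. The deterministic rule, with $\bar K=\lceil K\rceil$, is

$$v_{k+1}=v_k+\sum_{i=0}^{\bar K-1}\nabla P_{x_k+is/\bar K}(s/\bar K). \tag{7}$$

The randomized rule draws $t$ uniformly from $[0,1]$ and sets

$$v_{k+1}=v_k+\nabla P_{x_k}(s)+\big[\nabla^2f(x_k+ts)-\nabla^2P_{x_k}(ts)\big]s. \tag{8}$$

**Algorithm (1): Trust region method with a corrected gradient estimate.**

**For** $k=0,1,\dots$ **do:**

(a) Find $s_k$ in the ball $\|s\|\le\Delta$ whose predicted reduction is nonnegative and within $\eta\Delta$ of the supremum over the ball. Set $\pi_k=\mathrm{pred}_k(s_k)/\Delta$. Find $\bar s_k$ in the ball with $\|\nabla\psi_k(\bar s_k)\|\le2(\pi_k+\eta)$.

(b) If $\mathrm{cred}_k(s_k)\ge2\eta\Delta$, the iteration is **successful**. Set $x_{k+1}=x_k+s_k$, compute $v_{k+1}$ by (7) or (8), and begin the next iteration.

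(c) Otherwise evaluate $g$ at $y_k=x_k+\bar s_k$, and let $u_k$ be its direction. Let $z_k$ be whichever of $s_k$ and $\Delta u_k$ has the larger value of $|r_k(\cdot)|$.

(d) If $|r_k(z_k)|<4\eta$, stop at $y_k$. Otherwise set $x_{k+1}=x_k$ and $v_{k+1}=v_k+r_k(z_k)z_k/\Delta$.

**End Loop.**

Three comments are in order.

1. The point $\bar s_k$ exists. On the ball, $\psi_k(0)\le\inf\psi_k+(\pi_k+\eta)\Delta$. Ekeland's principle [8] then gives a point $\bar s_k$ of norm at most $\Delta/2$ that minimizes $\psi_k(s)+2(\pi_k+\eta)\|s-\bar s_k\|$ over the ball. For $p=2$, an exact solution of the trust region subproblem can serve as both $s_k$ and $\bar s_k$.

2. The vector $g$ never becomes the linear term of the model. It is requested where the model gradient is small, so that its direction carries information about $d_k$. Step (d) then applies the projection correction of [6, Section 4] to the error $d_k$. Corrections of this kind also appear in weak greedy algorithms [12] and gradient sketching [9].

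3. Carrying a gradient estimate along a segment by Hessian products is known from stochastic optimization, both with subdivision [1] and with a random point [15]. For $p=2$, rule (8) is simply $v_{k+1}=v_k+\nabla^2f(x_k+ts)s$.

## 3 Convergence Results

We measure the error in $v_k$ by $\Phi_k=\Phi(\|d_k\|/\tau)$, where

$$\Phi(a)=\gamma^{-2}\log(1+\gamma^2a^2),$$

and $\Phi(a)=a^2$ if $\gamma=0$. Thus $0\le\Phi_0\le\Lambda$.

**Lemma 3.1.** Suppose iteration $k$ is unsuccessful. If the algorithm stops, the evaluation at $y_k$ meets the target. Otherwise $\Phi_{k+1}\le\Phi_k-1/212$.

**Proof.** Write $r=r_k(z_k)$. Rejection gives $r_k(s_k)>\pi_k-2\eta$, so $\pi_k<|r|+2\eta$. By (5) and step (a),

$$\|\nabla f(y_k)-d_k\|\le\|\nabla\psi_k(\bar s_k)\|+\eta\le2|r|+7\eta. \tag{9}$$

Applying (6) at $\Delta u_k$, we obtain

$$|\langle\nabla f(y_k),u_k\rangle|\le3|r|+8\eta. \tag{10}$$

If $|r|<4\eta$, this is less than $20\eta=\tau$, and the target is met.

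Now let $|r|\ge4\eta$, so that $\tau\le5|r|$. From (4), (9) and (10),

$$\gamma\|d_k\|\le5|r|+15\eta\le9|r|.$$

Since $\|z_k\|\le\Delta$, inequality (6) gives

$$\|d_{k+1}\|^2\le\|d_k\|^2-r^2+2\eta|r|\le\|d_k\|^2-\frac{r^2}2\le\|d_k\|^2-\frac{\tau^2+\gamma^2\|d_k\|^2}{212}.$$

For $\gamma=0$ this is the assertion. For $\gamma>0$, it shows that $1+\gamma^2\|d_k\|^2/\tau^2$ is multiplied by at most $1-\gamma^2/212$. Taking logarithms completes the proof. □

**Lemma 3.2.** There are at most $90R$ successful iterations. At such an iteration, rule (7) gives $\|d_{k+1}\|\le\|d_k\|+\tau K^{1-p}$. Rule (8) gives $\mathbb E\,\Phi_{k+1}\le\Phi_k+1/400$, conditionally on everything before the draw of $t$.

**Proof.** Each successful iteration reduces $f$ by at least $\eta\Delta$, and $D/(\eta\Delta)=20^{(p+1)/p}R\le90R$.

By (5), each of the $\bar K$ terms in (7) differs from the corresponding gradient increment by at most $\eta\bar K^{-p}$. This proves the claim for (7).

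The last term of (8) has norm at most $\eta$. Its mean is $\nabla f(x_k+s)-\nabla f(x_k)-\nabla P_{x_k}(s)$. Hence $d_{k+1}-d_k$ has mean zero, and $\mathbb E\|d_{k+1}\|^2\le\|d_k\|^2+\eta^2$. As a function of $a^2$, $\Phi$ is increasing and concave with slope at most one. Jensen's inequality gives the claim. □

**Theorem 3.3.** Assume A.1–A.3, $R\ge1$, and either (1) or (2) with $0\le\xi<1$. With rule (7), Algorithm (1) meets the target in $O(KR+\Lambda)$ evaluations. With rule (8), it does so in an expected $O(R+\Lambda)$ evaluations. The constants are absolute.

**Proof.** Let $S$ and $U$ count the successful iterations and the nonterminal unsuccessful iterations. An unsuccessful iteration costs $O(1)$ evaluations. A successful one costs $O(K)$ under (7) and $O(1)$ under (8). It remains to bound $U$.

Under (8), apply Lemmas 3.1 and 3.2 to a finite number of iterations, take expectations, and let that number grow. This gives

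$$\mathbb E\,U\le212(\Lambda+90R/400).$$

Markov's inequality then also yields $N_{\rm rand}=O(R+\Lambda)$.

Under (7), put $\mu=K^{1-p}$. We have $\Phi'(a)=2a/(1+\gamma^2a^2)$. Since $\Phi(a)\ge a^2/(1+\gamma^2a^2)$, it follows that

$$\Phi'\le1/\gamma,\qquad(\sqrt\Phi)'\le1.$$

By the first inequality, the increases of $\Phi_k$ sum to at most $S\mu/\gamma$. By the second, $\sqrt{\Phi_k}\le\sqrt\Lambda+S\mu$ for all $k$. The increases therefore also sum to at most $2S\mu(\sqrt\Lambda+S\mu)\le\Lambda+3S^2\mu^2$. Hence

$$U\le212\big(2\Lambda+\min\{S\mu/\gamma,\ 3S^2\mu^2\}\big).$$

If $K=\gamma^{-1/p}$, then $\mu/\gamma=K$. If $K=R^{1/(2p-1)}$, then $R^2\mu^2=KR$. In either case $U=O(KR+\Lambda)$. □

## 4 Lower Bounds for the Gradient Error Conditions

In this section $H$ is infinite dimensional, $x_0=0$, and function values are exact. Under (2) we assume $\xi\ge1/2$ and $G\ge10\varepsilon$. Positive constants $c$ and $C$ depend only on $p$.

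Call an orthogonal splitting $\nabla f(x)=\bar g+h$ *blocking* if

$$\|\bar g\|>\tau,\qquad\|\bar g\|\ge2\gamma\|h\|,\qquad\text{and, under (2),}\quad\|\nabla f(x)\|>\varepsilon.$$

**Lemma 4.1.** Given a blocking splitting, the reply $g=\bar g/(1-\xi)$ under (1), or $g=\bar g/\gamma^2$ under (2), is admissible and does not meet the target.

**Proof.** In the first case $\langle e,g\rangle=\xi\|g\|^2$ and $\|g\|>\varepsilon$. In the second case,

$$\xi^2\|g\|^2-\|e\|^2=\xi^2\|\bar g\|^2/\gamma^2-\|h\|^2\ge0,$$

because $\xi\ge1/2$. □

**Lemma 4.2.** Let $\omega$ be uniform on the unit sphere of $\mathbb R^\nu$. Suppose $y_1,\dots,y_N$, with $N<\nu$, are chosen successively, each depending on $\omega$ only through its inner products with the earlier ones. With probability at least $1-4N/\nu$, we have $\|\beta\omega+y\|\ge\beta/2$ for all $\beta\ge0$ and all $y$ in their span.

**Proof.** Orthonormalize successively to obtain $q_1,\dots,q_N$, inserting an arbitrary new unit vector when $y_k$ adds no new direction. Given the past, the component of $\omega$ orthogonal to $q_1,\dots,q_{k-1}$ is uniform on a sphere in their complement. Induction gives $\mathbb E\langle\omega,q_k\rangle^2=1/\nu$. By Markov's inequality, the projection of $\omega$ on the span has norm at most $1/2$ with the stated probability. The conclusion follows. □

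We also use the following result of Carmon, Duchi, Hinder and Sidford [5, Theorem 2]. Given $D',M,\varepsilon'>0$, there is a dimension in which the following holds. For every randomized algorithm with access to all exact derivatives, there is a smooth $F$ with $M$-Lipschitz $p$th derivative and $F(0)-\inf F\le D'$ such that, with probability at least $1/2$, every query of index less than $cD'M^{1/p}(\varepsilon')^{-(p+1)/p}$ has $\|\nabla F\|>\varepsilon'$.

**Theorem 4.3.** Under the assumptions of this section, $N_{\rm rand}\ge c(R+\Lambda)$.

**Proof.** Put $\beta_*=0$ under (1) and $\beta_*=3\varepsilon$ under (2). Whenever a splitting proposed below is not blocking, the exact gradient is returned instead. Up to that time, the run agrees with the run that always uses the proposed replies, so we analyze the latter. Each $f$ is extended to $H$ by ignoring the remaining coordinates.

*The term $\Lambda$.* Let $N=\lfloor\Lambda/32\rfloor$, and suppose $N\ge1$. Define

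$$\beta_{N+1}=\beta_*,\qquad b_k^2=\sum_{i\ge k}\beta_i^2,\qquad\beta_k^2=16(\tau^2+\gamma^2b_{k+1}^2)\quad(k=N,\dots,1).$$

Under (1), $b_1^2=16N\tau^2\le G^2$. Under (2),

$$b_1^2+\varepsilon^2=10\varepsilon^2(1+16\gamma^2)^N\le10\varepsilon^2\sqrt{1+G^2/\varepsilon^2}\le G^2+\varepsilon^2.$$

Take independent uniform unit vectors $\omega_i\in\mathbb R^\nu$, set $v_0=0$, and let

$$f(y_1,\dots,y_{N+1})=\sum_i\Big(\beta_i\langle\omega_i,y_i\rangle+\frac{G^2}{4D}\|y_i\|^2\Big).$$

Assumptions A.1–A.3 hold. At evaluation $k$, let $\bar g$ contain the full gradient in blocks $i\le k$. In each block $i>k$, let it contain the projection of the gradient on the span of the queried $y_i$.

Before evaluation $i$, the algorithm learns about $\omega_i$ only through inner products with its queries. For large $\nu$, Lemma 4.2 therefore shows that, with probability at least $1/2$, all of the first $N$ evaluations satisfy

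$$\|\bar g\|\ge\beta_k/2,\qquad\|h\|\le b_{k+1},\qquad\|\nabla f\|\ge\beta_*/2.$$

These splittings are blocking. Averaging fixes the $\omega_i$, so $N_{\rm rand}\ge N+1\ge\Lambda/32$. The last bound is trivial if $N=0$.

*The term $R$.* Consider

$$f(x,y)=F(x)+\beta_*\langle\omega,y\rangle+\frac{\beta_*^2}{2D}\|y\|^2,\qquad v_0=(\nabla F(0),0).$$

Let $\bar g$ consist of $\nabla F(x)$ and the projection of $\nabla_yf$ on the span of $y$. A randomized algorithm for $F$ can simulate the given algorithm by drawing $\omega$ itself, with one extra query at the origin.

Apply the cited result to this simulation, with $D'=D/2$ and $\varepsilon'=6\tau$. With probability at least $1/2$, the first $\lfloor cR\rfloor$ evaluations have $\|\bar g\|>6\tau\ge2\gamma\|h\|$. For large $\nu$, Lemma 4.2 gives $\|\nabla f\|\ge\beta_*/2$ at all of them with probability at least $7/8$. All these splittings are thus blocking with probability at least $3/8>1/3$. Averaging again fixes $\omega$. □

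For the deterministic bound, we make the gradient grow along a long segment, in hidden directions and only between the points where the Hessian was sampled. The use of gaps between samples goes back to lower bounds for quadrature [2]. Here the hidden directions must also be released one at a time, with a $p$th derivative that stays Lipschitz on the whole space.

Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. For an integer $T\ge1$, put

$$\delta=T^{-1/(2p)},\qquad\ell=2T\delta.$$

Divide $(0,\ell)$ into $2T$ open cells of length $\delta$. Given a set $E$ of at most $T$ real numbers, choose $T$ cells that miss $E$. Let $\mathcal C(E)$ be their left endpoints, and define

$$\theta_E(t,n)=\frac1T\sum_{o\in\mathcal C(E)}\sigma\Big(\frac{t-o}{n}\Big)\in[0,1]\qquad(n>0).$$

This function is constant near $(t,\delta)$ for $t\in E$. It vanishes near $(0,\delta)$, and $\theta_E(t,\delta)=1$ for $t\ge\ell$. For $n\ge\delta$, at most $2n/\delta$ summands are nonconstant near any given point. Every partial derivative of order $m$, $1\le m\le p+1$, therefore satisfies

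$$|\partial^m\theta_E(t,n)|\le Cn^{1-m}/\ell. \tag{11}$$

**Lemma 4.4.** Let $Q_1,\dots,Q_I$, with $I\le T$, be orthogonal projections with decreasing ranges. Let $q_i$ be unit vectors with $Q_iq_i=q_i$ and $Q_{i'}q_i=0$ for $i'>i$. Let each $E_i$ have at most $T$ points, and put $n_i(w)=(\delta^2+\|Q_iw\|^2)^{1/2}$. For a suitable constant $A\ge1$, the function

$$W(t,w)=\frac A{2\delta}\|w\|^2+\sum_{i=1}^I\langle w,q_i\rangle\,\theta_{E_i}(t,n_i(w)) \tag{12}$$

satisfies

(i) $W\ge-\ell$, $\ \|\nabla^2W\|\le C/\delta$ and $\|\nabla^{p+1}W\|\le C$;

(ii) if $\|\nabla_wW\|\le1$, then $|\partial_tW|\le1/4$.

**Proof.** The $q_i$ are orthonormal. Write $w_i=\langle w,q_i\rangle$ and $\Theta_i=\theta_{E_i}(t,n_i(w))$. First,

$$W\ge\frac A{2\delta}\|w\|^2-\sqrt T\|w\|\ge-\ell.$$

Derivatives of $n_i$ of order $m\ge1$ are bounded by $Cn_i^{1-m}$. By (11) and the chain rule, $\|\nabla^m\Theta_i\|\le Cn_i^{1-m}/\ell$. Along a unit direction $(\dot t,\dot w)$, the derivative of order $m\ge2$ of the sum in (12) is therefore bounded by

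$$\frac C\ell\sum_i\Big(|w_i|\,n_i^{1-m}+|\langle\dot w,q_i\rangle|\,n_i^{2-m}\Big). \tag{13}$$

For $m=2$, this is at most $CT/\ell\le C/\delta$, since $|w_i|\le n_i$.

For $m=p+1$, put $n_{I+1}=\delta$. The nesting of the projections gives $w_i^2\le n_i^2-n_{i+1}^2$, so

$$\sum_i\frac{w_i^2}{n_i^{2p}}\le\int_{\delta^2}^\infty y^{-p}\,dy\le\delta^{2-2p}.$$

By the Cauchy–Schwarz inequality, (13) is at most $C\sqrt T\,\delta^{1-p}/\ell\le C$. Polarization converts these directional bounds into operator norm bounds, proving (i).

For (ii), choose $C_0\ge1$ with $\|\nabla\Theta_i\|\le C_0/\ell$, and take $A=8C_0$. Then

$$\|\nabla_wW\|\ge\frac{2AT}\ell\|w\|-\sqrt T-\frac{C_0\sqrt T}\ell\|w\|\ge\frac{AT}\ell\|w\|-\sqrt T.$$

If the left side is at most one, then $\|w\|\le2\ell/(A\sqrt T)$. Hence $|\partial_tW|\le C_0\sqrt T\|w\|/\ell\le1/4$. □

**Theorem 4.5.** Under the assumptions of this section, $N_{\rm det}\ge c(KR+\Lambda)$. Under (1) and for $R\ge C$, the bound $cKR$ holds even if $v_0$ is exact and $\nabla f$ is Lipschitz with constant $CD^{(p-1)/(p+1)}M^{2/(p+1)}$.

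**Proof.** By Theorem 4.3, it suffices to prove $N_{\rm det}\ge cKR$ when $K$ exceeds a constant. Fix a deterministic algorithm. We construct a normalized function $F$ while answering $J$ stages of $T$ queries each, where $T$ is larger than a constant. The scaling is fixed in the last step.

*Construction.* Let $\phi$ be smooth and nondecreasing, with $\phi(y)=y$ on $[-1,1]$, $|\phi|\le2$, and $\phi'$ of compact support. Let $b(y)=\int_y^0\sigma(-z)\,dz$. Then $b\ge0$, $b'\le0$, $b=0$ near zero, and $b'=-1$ on $(-\infty,-1]$. Put $\rho=\ell^{1/(p+1)}$.

Split $H$ into fixed orthogonal infinite dimensional subspaces $X,V_0,V_1,\dots,V_J$. Write $w^j$ for the component of a point in $V_j$. The function will be

$$F=\sum_{j=1}^J\big(\Gamma_j+W_j(t_j,w^j)\big),$$

where $W_j$ has the form (12), the $a_j$ and $t_j$ are orthonormal coordinates in $X$, and

$$\Gamma_j=-\kappa_j(t_{j-1})\,\rho\,\phi(a_j/\rho)+\rho\,b(a_j/\rho)-\sigma(a_j/\rho)\,\ell\,\big(2+\phi(t_j/\ell)\big)+\ell\,b(t_j/\ell).$$

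The quadratic terms of all the $W_j$ are fixed at the outset. The other terms are chosen as follows.

- Before stage $j$, choose the axes of $a_j$ and $t_j$ orthogonal to all earlier axes and queries. Set $\kappa_1\equiv1$. For $j>1$, set $\kappa_j=\theta_E(\cdot,\delta)$, where $E$ contains the values of $t_{j-1}$ at the queries of stage $j-1$.
- On receiving query $i$ of stage $j$, let $Q_i$ project onto the part of $V_j$ orthogonal to $q_1,\dots,q_{i-1}$ and to every query so far, including this one. Choose a unit vector $q_i$ in its range. Let $E_i$ contain the values of $t_j$ at the first $i$ queries of the stage. This fixes term $i$ of $W_j$.

Let $\hat F$ be the sum of the terms fixed so far. We answer the query with the value and higher derivatives of $\hat F$, and take $\bar g=\nabla\hat F$.

*The answers are consistent with $F$.* Consider query $i$ of stage $j$. For each later term $i'$ of $W_j$, we have $Q_{i'}w^j=0$ and $t_j\in E_{i'}$ at this query. Near the query, that term is therefore $\langle w^j,q_{i'}\rangle$ times a constant in $[0,1]$, and it vanishes at the query. In the same way, $\Gamma_{j+1}$, if present, is locally $-a_{j+1}$ times a constant in $[0,1]$, and $a_{j+1}=0$ at the query. All other unfixed terms vanish in a neighborhood, since their coordinates $a$ and $t$ are zero and their widths $n$ equal $\delta$.

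Thus $F-\hat F$ is locally linear and vanishes at the query. Its gradient $h$ satisfies $\|h\|\le\sqrt T$.

For $i''\le i\le i'$, we have $\langle Q_{i''}w^j,q_{i'}\rangle=\langle w^j,q_{i'}\rangle=0$. Differentiating (12) gives

$$\langle\bar g,q_i\rangle=\theta_{E_i}(t_j,\delta),\qquad\langle\bar g,q_{i'}\rangle=0\quad(i'>i). \tag{14}$$

Also, $\hat F$ does not depend on $a_{j+1}$. Hence $\bar g\perp h$. Finally, $F(0)=0$, and $\nabla F(0)$ is the negative unit vector of the $a_1$ axis. It can therefore be supplied exactly at the start.

*Every answer has $\|\bar g\|\ge1/2$.* Suppose this fails at query $i$ of stage $j$. We show by induction that $t_m>\ell$ for $m\le j$.

We have $\kappa_m=1$ at the query, by definition if $m=1$ and by the induction hypothesis otherwise. If $a_m\le\rho$, then

$$\partial_{a_m}\hat F\le-\phi'(a_m/\rho)+b'(a_m/\rho)\le-1,$$

which is impossible. So $a_m>\rho$ and $\sigma(a_m/\rho)=1$.

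By Lemma 4.4(ii), the fixed part of $W_m$ contributes at most $1/4$ to $\partial_{t_m}\hat F$. By (11), the term $\Gamma_{m+1}$, if already fixed, contributes at most $C\rho/\ell\le1/4$. If $t_m\le\ell$, then

$$\partial_{t_m}\hat F\le-\phi'(t_m/\ell)+b'(t_m/\ell)+1/2\le-1/2,$$

which is again impossible. This completes the induction. But $t_j>\ell$ and (14) give $\langle\bar g,q_i\rangle=1$, a contradiction.

*Global bounds.* Each stage contributes at least $-2\rho-4\ell-\ell$, so $F\ge-7J\ell$.

Consider derivatives of $\Gamma_j$ of order $p+1$. Those of the two terms containing $b$ are bounded, and those of the third term are at most $C\ell/\rho^{p+1}=C$. For the first term, (11) and $\rho\ge1\ge\delta$ give the bound

$$C(1+\rho\,\delta^{-p}/\ell)=C(1+\rho\sqrt T/\ell).$$

This is bounded, because

$$\ell/\rho\ge T^{(2p-1)/(2p+2)}\ge\sqrt T\qquad(p\ge2).$$

The same estimates at order two give $\|\nabla^2\Gamma_j\|\le C(\ell/\rho^2+1/\delta)$. Moreover, $1/\delta\le\ell^{1/(2p-1)}\le\ell^{(p-1)/(p+1)}$. Each variable occurs in at most two stages, so Lemma 4.4 yields

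$$\|\nabla^{p+1}F\|\le C_1,\qquad\|\nabla^2F\|\le C\ell^{(p-1)/(p+1)}, \tag{15}$$

where $C_1$ depends only on $p$.

*Scaling.* Put $\lambda=(16C_1\tau/M)^{1/p}$ and $f(x)=16\tau\lambda F(x/\lambda)$. Then A.1 holds, and $f(0)-\inf f\le D/2$ provided $J\ell\le c_1R$ for a constant $c_1$.

Since $K^{2p}=\min\{\gamma^{-2},R^{2p/(2p-1)}\}$, we can take $T=\lfloor c_2K^{2p}\rfloor$ with $c_2$ so small that $\gamma\sqrt T\le1/8$ and $\ell\le c_1R$. With $J=\lfloor c_1R/\ell\rfloor$,

$$JT\ge\frac{c_1R\,T}{2\ell}=\frac{c_1}4R\,T^{1/(2p)}\ge cKR.$$

After scaling, $\|\bar g\|\ge8\tau$. Under (1), all $JT$ splittings are therefore blocking. By (15),

$$\|\nabla^2f\|\le C\frac\tau\lambda R^{(p-1)/(p+1)}\le CD^{(p-1)/(p+1)}M^{2/(p+1)}.$$

Under (2), add $2\varepsilon\langle w^0,q_*\rangle+2\varepsilon^2\|w^0\|^2/D$ to $f$. The quadratic part is included in the answers from the start. The unit vector $q_*\in V_0$ is chosen last, orthogonal to all queries, and $2\varepsilon q_*$ joins $h$. This adds at most $D/2$ to the gap and $2\varepsilon\le G$ to the initial error. At every query, $\|\nabla f\|\ge2\varepsilon$ and

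$$2\gamma\|h\|\le32\tau\gamma\sqrt T+4\tau\le8\tau\le\|\bar g\|.$$

All the splittings are again blocking, and Lemma 4.1 completes the proof. □

Theorems 3.3, 4.3 and 4.5 establish (3). The last assertion of Theorem 4.5 makes the comparison with steepest descent precise. If $\nabla f$ is $L$-Lipschitz, the step $-(1-\xi)g/L$ reduces $f$ by at least $(1-\xi)^2\|g\|^2/(2L)$ under (1). It therefore meets the target in $O(1+LD/\tau^2)$ evaluations. For $p=2$ and $L=CD^{1/3}M^{2/3}$, this has the same order as the deterministic lower bound.

## 5 Extensions to Theory

For $p=2$, the randomized method does not need exact Hessians. The model may use any self-adjoint operator within $\eta/(3\Delta)$ of the Hessian, since (6) and (9) remain valid. Rule (8) may use any conditionally unbiased estimate of $\nabla^2f(x_k+ts)s$ with variance at most $\eta^2$. The constant $1/400$ in Lemma 3.2 then becomes $1/200$. Hessian errors of order $\sqrt{M\tau}$ are thus harmless, provided those in (8) are unbiased.

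For $p=2$ with exact Hessians, the final point also satisfies an approximate second order condition. At termination $\pi_k<6\eta$, so $\psi_k\ge-7\eta\Delta$ on the ball. Adding the inequalities at $\pm\Delta q$, for any unit vector $q$, gives $\nabla^2f(x_k)\succeq-14(\eta/\Delta)I$. Hence $\nabla^2f(y_k)\succeq-4\sqrt{M\tau}\,I$.

The upper bounds use the gradient approximation only through (4), so its sign and length are irrelevant. For example, in $\mathbb R^n$ it suffices to be told which partial derivative is largest in magnitude, which gives $\gamma=n^{-1/2}$. For $p=2$, the randomized method then reaches $\|\nabla f\|\le\varepsilon$ in an expected

$$O\big(1+n^{3/4}D\sqrt M\,\varepsilon^{-3/2}+n\log(1+G^2/\varepsilon^2)\big)$$

evaluations.

Some questions remain. We count evaluations and not the work in step (a), which can be substantial for $p\ge3$. The lower bounds do not apply in a fixed finite dimension. Under (2), we have not determined the sharp initial cost for $\xi<1/2$ or $G<10\varepsilon$.

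## 6 Summary

For functions with a Lipschitz $p$th derivative, $p\ge2$, and exact derivatives of orders $2,\dots,p$, we have determined the deterministic and randomized evaluation complexity in infinite dimensions under both of Carter's gradient error conditions. Under (2), the matching lower bounds assume $\xi\ge1/2$ and $G\ge10\varepsilon$.

A randomized trust region method needs order $R+\Lambda$ evaluations, where $\Lambda$ is a single charge for the initial gradient error. For deterministic methods the term $R$ is multiplied by $K$, and this factor cannot be avoided. With Galerkin gradients, exact Hessians and one exact gradient at the start, the two optimal orders for reaching $\|g\|\le\varepsilon$ are $\varepsilon^{-3/2}$ and $\varepsilon^{-2}$.

## References

[1] Y. Arjevani, Y. Carmon, J.C. Duchi, D.J. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. In *Conference on Learning Theory*, pages 242–299, 2020.

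[2] N.S. Bakhvalov. On the approximate calculation of multiple integrals. *J. Complexity*, 31:502–516, 2015. Russian original, 1959.

[3] S. Bellavia, G. Gurioli, B. Morini, and Ph.L. Toint. Adaptive regularization algorithms with inexact evaluations for nonconvex optimization. *SIAM J. Optim.*, 29:2881–2915, 2019.

[4] E.G. Birgin, J.L. Gardenghi, J.M. Martínez, S.A. Santos, and Ph.L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.*, 163:359–368, 2017.

[5] Y. Carmon, J.C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120, 2020.

[6] R.G. Carter. Numerical optimization in Hilbert space using inexact function and gradient evaluations. ICASE Report 89-45, NASA Langley Research Center, 1989.

[7] C. Cartis and K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Math. Program.*, 169:337–375, 2018.

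[8] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 47:324–353, 1974.

[9] F. Hanzely, K. Mishchenko, and P. Richtárik. SEGA: variance reduction via gradient sketching. In *Advances in Neural Information Processing Systems*, 2018.

[10] S. Li and S.J. Wright. A randomized algorithm for nonconvex minimization with inexact evaluations and complexity guarantees. arXiv:2310.18841, 2023.

[11] Yu. Nesterov and B.T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 108:177–205, 2006.

[12] V.N. Temlyakov. Weak greedy algorithms. *Adv. Comput. Math.*, 12:213–227, 2000.

[13] A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

[14] Z. Yao, P. Xu, F. Roosta-Khorasani, and M.W. Mahoney. Inexact non-convex Newton-type methods. arXiv:1802.06925, 2018.

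[15] M. Zhang, Z. Shen, A. Mokhtari, H. Hassani, and A. Karbasi. One sample stochastic Frank-Wolfe. In *International Conference on Artificial Intelligence and Statistics*, 2020.
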